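# Distributed Convex Dispatch That Is Nearly Minimax Optimal for Every Pattern of Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study how accurately $n$ agents can solve a convex dispatch problem when their packets are dropped or delayed in an arbitrary and unknown way. Each line carries a bounded flow vector, and each agent has a convex Lipschitz cost of its incident flows. Penalized dispatch of a lossy microgrid in the generalized flow model is a special case. For each drop pattern, let $\Phi_k$ be the maximum flow along the walks that information cannot complete by period $k$. We give a distributed algorithm that is told nothing about the pattern and has error $O(\log^3 n\,\log^2 K)\,\Phi_k$, for every pattern and every $k$ below a prescribed horizon $K$. We also show that $\Phi_k$ is exactly the minimax error of algorithms that know the whole pattern beforehand, when costs are accessed through oracles and the flow vectors have unrestricted dimension. In meshed networks, this comparison requires the agents to forward packets.

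*Keywords:* distributed algorithms, economic dispatch, packet drops, adaptive stepsize, minimax optimality

## 1. Introduction

Distributed energy resources in a microgrid must agree on set-points within seconds, over links that may fail at any time. Zholbaryssov, Fooladivanda and Domínguez-García [1] address this problem for lossy networks. They penalize the flow imbalances, let only the two ends of a line estimate its flow, and coordinate these estimates by acknowledgements. They also observe that predetermined stepsizes perform poorly, and propose an adaptive rule. Their work leads to two questions. How much accuracy does a given sequence of drops really cost? Can an algorithm adapt well enough to lose little more than that?

Existing guarantees usually assume that each link delivers once every $B$ periods [1, 2], or that drops are random [3, 4]. Synchronizers [5] need neither assumption, but one dead link stops them. Optimal rates are known for static networks [6, 7] and for the worst sequence in a class of time-varying networks [8]; see also [9]. The authors in [10] obtain a rate governed by the average update interval, for prescribed periodic schedules. Lower bounds for general dependency graphs appear in [11], and [12] treats arbitrary computation speeds in parallel stochastic optimization. To our knowledge, no published method is nearly optimal on each individual communication pattern.

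In this work, we give such a method, in three steps. First, we attach a linear program with value $\Phi_k$ to each pattern, and show that $\Phi_k$ is the exact minimax error when the pattern is known (Theorem 1). Second, we design a stepsize rule that competes with the solution of this program on a shallow tree without seeing the pattern (Proposition 3). Third, we extend the rule to all networks. This gives our main result: not knowing the drops costs at most a factor $O(\log^3 n\log^2K)$ over $K$ periods (Theorem 2). Links may be asymmetric, fail together, or fail permanently. The upper bounds cover the scalar problem in [1]. The lower bound concerns general convex costs of high-dimensional flows, accessed through oracles, and in meshed networks it counts forwarded packets as deliveries.

Several ingredients are borrowed. The lower bound uses chain functions as in [6, 7, 11]. The iteration combines Peaceman–Rachford splitting [4, 13] with running sums [3], and its analysis is the passivity argument for wave variables [14, 15]. The stepsize rule draws on online covering [16] and clock synchronization [17]. The reduction to trees follows [18, 19], with a depth reduction similar to that in [20].

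## 2. Preliminaries

In this section, we describe the network, the dispatch problem and the communication model. We write $[y]^+=\max(y,0)$ and $\log=\log_2$. All norms are Euclidean, and arithmetic is exact.

### 2.1. Physical Layer

The network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $\ell$ lines, and $\mathcal N_i$ is the set of neighbors of $i$. Line $e$ carries a flow $z_e\in\mathbb R^N$, centered and scaled so that its limit reads $\|z_e\|\le1$. Single-interval dispatch has $N=1$, and larger $N$ describes a schedule. Let $\mathcal Z_i$ be the product of the unit balls of the lines incident to $i$. As in [1], there are no angle constraints around cycles.

### 2.2. Economic Dispatch

Node $i$ has a private convex cost $F_i$ of its incident flows. This cost is $c_e$-Lipschitz in each $z_e$, where the numbers $c_e>0$ are known. The problem is

$$\textbf{OD}:\quad F^*=\min_{\|z_e\|\le1,\ e\in\mathcal E}\ \sum_{i\in\mathcal V}F_i(z).$$

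The penalized problem DOD2 of [1] has this form, with

$$F_i=\min_{\underline P_i\le P_i\le\overline P_i}\Big\{f_i(P_i)+\gamma\Big|P_i-\sum_j\phi_{ij}+\sum_l\alpha_{li}\phi_{li}\Big|\Big\}.$$

Here $f_i$ is a generation cost, $\phi_e\in[\underline\phi_e,\overline\phi_e]$ is an unscaled flow, $\alpha_e\in(0,1]$ is a line gain, and $c_e=\gamma(\overline\phi_e-\underline\phi_e)/2$.

In period $k$, node $i$ outputs an estimate $\bar z^{(i)}\in\mathcal Z_i$. The error is

$$\mathrm{Err}[k]=\sum_iF_i(\bar z^{(i)})+\sum_{e=\{i,j\}}c_e\|\bar z_e^{(i)}-\bar z_e^{(j)}\|-F^*.$$

It is convex in the outputs. By the Lipschitz property, it bounds the optimality gap whichever estimate is implemented on each line. In particular, it is nonnegative.

### 2.3. Cyber Layer

In each period $t=0,1,\dots$, a node reads the packets that have arrived, computes, and transmits to its neighbors. Let $s_{ji}[t]\le t-1$ be the sending period of the newest packet from $j$ available to $i$ in period $t$, with $s_{ji}[t]=-1$ if there is none. A *pattern* is any collection of such nondecreasing sequences.

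A walk $(i_0,\dots,i_m)$, which may repeat lines, is *completed by* $k$ if there are periods $0=t_0<\dots<t_m\le k$ with $s_{i_{r-1}i_r}[t_r]\ge t_{r-1}$ for all $r$. Otherwise, it is *blocked at* $k$. Let $n_e(w)$ count the crossings of $e$ by a walk $w$. With $w$ ranging over the walks blocked at $k$, define

$$\textbf{LP1}:\quad\Phi_k=\min_{\xi\ge0}\Big\{\sum_ec_e\xi_e:\ \sum_en_e(w)\xi_e\ge1\ \ \forall w\Big\},$$

$$\textbf{LP2}:\quad\Phi_k=\max_{\mu\ge0}\Big\{\sum_w\mu_w:\ \sum_wn_e(w)\mu_w\le c_e\ \ \forall e\Big\}.$$

Every walk with $k+1$ steps is blocked, so longer walks can be ignored. The programs are then finite and dual to each other. Walking back and forth on $e$ shows that every feasible $\xi$ has $\xi_e\ge1/(k+1)$.

Given a feasible $\xi$, let $\theta_i[t]$ be the minimum of $1$ and the $\xi$-lengths of the walks that end at $i$ and are blocked at $t$. Set $\theta_i[-1]=0$. These *reference clocks* are nondecreasing, are positive for $t\ge0$, and satisfy

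$$\theta_i[k]=1,\qquad\theta_i[t]\le\theta_j\big[s_{ji}[t]\big]+\xi_e,\quad e=\{i,j\}.\tag{1}$$

Indeed, if $s_{ji}[t]=-1$, the walk $(j,i)$ is blocked at $t$. Otherwise, appending $i$ to a walk that ends at $j$ and is blocked at $s_{ji}[t]$ gives a walk blocked at $t$.

Finally, a pattern is *closed* if relaying does not help neighbors. This means that $s_{ji}[t]\ge s$ whenever a chain of deliveries can carry information from $j$ in period $s$ to its neighbor $i$ by period $t$. On a radial network, every pattern is closed. On a meshed network, forwarding all packets turns any pattern into a closed one, its *closure*, which permits exactly the same flow of information.

## 3. Distributed Dispatch Under Arbitrary Packet Drops

In this section, we first determine the cost of a known pattern and then remove the need to know it.

### 3.1. A Lower Bound for Each Pattern

An *oracle algorithm* may know the pattern, use randomness and send packets of unlimited size. Node $i$ learns about $F_i$ only through oracle calls. A call returns either the value and least-norm subgradient at a chosen point of $\mathcal Z_i$, or the minimizer over $\mathcal Z_i$ of $F_i$ plus a chosen strictly convex quadratic.

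**Proposition 1.** *Fix a closed pattern, a period $k$, an integer $Q$ and $\epsilon>0$. For all sufficiently large $N$, every oracle algorithm making at most $Q$ calls has $\mathbb E\,\mathrm{Err}[k]\ge\Phi_k-\epsilon$ on some instance of OD.*

*Proof.* Let $\mu$ solve LP2, and consider the walks $w=(i_0,\dots,i_m)$ with $\mu_w>0$, where $m\le k+1$. For each step $(w,r)$, $1\le r\le m$, reserve a separate block of $d$ coordinates. Draw a uniform unit vector $\nu_{w,r}$ in each block, independently. If the step crosses $e$, put

$$\zeta_{w,r}=\sqrt{c_e/\mu_w}\,\langle\nu_{w,r},z_e\rangle,\qquad\zeta_{w,0}=1.$$

Fix a small $\eta>0$. For $0\le r<m$, give node $i_r$ the cost term

$$\mu_w[\zeta_{w,r}-\zeta_{w,r+1}-\eta]^+.\tag{2}$$

Each direction occurs in at most one term of a given node. A subgradient of $F_i$ with respect to $z_e$ therefore has squared norm at most $c_e\sum_wn_e(w)\mu_w\le c_e^2$. The flow $z_e=\sum\sqrt{\mu_w/c_e}\,\nu_{w,r}$, summed over the steps crossing $e$, is feasible and makes every $\zeta$ equal to $1$. Thus the instance is admissible and $F^*=0$.

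Let $t_{w,r}$ be the first period by which $(i_0,\dots,i_r)$ is completed, possibly infinite. Then $t_{w,0}=0$ and $t_{w,m}>k$. Consider a modified execution in which the oracle omits the term (2) before period $t_{w,r}$.

In that execution, $\nu_{w,r+1}$ is used nowhere before $t_{w,r}$. During the same time, $\nu_{w,r}$ is used only at $i_{r-1}$, and only from period $t_{w,r-1}$ on. Since the pattern is closed, this use cannot influence $i_r$ before $t_{w,r}$. Hence, for $r\ge1$, all query points, returned minimizers and outputs of $i_r$ before $t_{w,r}$ are independent of both directions.

At these points, $\zeta_{w,r}$ and, if $r<m$, $\zeta_{w,r+1}$ have second moments at most $\max_ec_e/(\mu_wd)$. By Chebyshev's inequality and a union bound, all these values up to period $k$ lie in $(-\eta/2,\eta/2)$ with probability tending to $1$ as $d\to\infty$. The convergence is uniform over algorithms.

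On this event, every omitted term vanishes near the relevant point. Restoring it changes neither the value, the subdifferential, nor the unique minimizer. By induction over the calls, the true and modified executions coincide.

Let a superscript indicate whose output is used. The costs (2) of $w$, together with $\mu_w\sum_{r=1}^m|\zeta_{w,r}^{(i_{r-1})}-\zeta_{w,r}^{(i_r)}|$, telescope to at least

$$\mu_w\big(1-\zeta_{w,m}^{(i_m)}-m\eta\big)\ge\mu_w\big(1-(k+2)\eta\big).$$

By the Cauchy–Schwarz inequality, the mismatch terms of all steps crossing $e=\{i,j\}$ total at most $c_e\|\bar z_e^{(i)}-\bar z_e^{(j)}\|$. Thus $\mathrm{Err}[k]\ge(1-(k+2)\eta)\Phi_k$ on the event. Choose $\eta$ small and $d$ large, and average over the directions. □

### 3.2. Dispatch with Uncoordinated Stepsizes

Let each node have a nondecreasing *clock* $\tau_i[t]$, with $\tau_i[-1]=0<\tau_i[0]$. Its stepsize is $\Delta_i[t]=\tau_i[t]-\tau_i[t-1]$. For each neighbor $j$, node $i$ keeps two sums $\sigma_{ij},\rho_{ij}\in\mathbb R^N$, initially zero, and transmits $(\tau_i,\sigma_{ij})$. A hat denotes the newest received value, or zero if none has arrived. The node also records its largest lead,

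$$X_{ij}[t]=\max_{0\le t'\le t}\big(\tau_i[t']-\hat\tau_j[t']\big).$$

Whenever $\Delta_i[t]>0$, node $i$ executes the following iteration, where $e=\{i,j\}$:

$$\begin{aligned}
a_{ij}&=\frac{\hat\sigma_{ji}-\rho_{ij}}{\hat\tau_j[t]+X_{ij}[t]-\tau_i[t-1]},\\
z^{(i)}[t]&=\arg\min_{z\in\mathcal Z_i}\Big\{F_i(z)+\sum_{j\in\mathcal N_i}\frac{c_e}{2}\|z_e-a_{ij}\|^2\Big\},\\
b_{ij}&=\Pi\big(2z_e^{(i)}[t]-a_{ij}\big),\\
\rho_{ij}&\leftarrow\rho_{ij}+\Delta_i[t]a_{ij},\qquad\sigma_{ij}\leftarrow\sigma_{ij}+\Delta_i[t]b_{ij}.
\end{aligned}\tag{3}$$

Here $\Pi$ projects onto the ball of radius $2$, and the denominator is at least $\Delta_i[t]$. The output is $\bar z^{(i)}=\tau_i[k]^{-1}\sum_{t\le k}\Delta_i[t]z^{(i)}[t]$.

**Proposition 2.** *Let $X_e=\max(X_{ij},X_{ji})$. For any pattern and any clocks, with all quantities evaluated in period $k$,*

$$\mathrm{Err}[k]\le\sum_{e=\{i,j\}}c_e\frac{X_e+4|\tau_i-\tau_j|}{\max(\tau_i,\tau_j)}\le5\sum_{e=\{i,j\}}\frac{c_eX_e}{\max(\tau_i,\tau_j)}.\tag{4}$$

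*Proof.* Let $z^*$ solve OD. Choose unit vectors $g_{ij}=-g_{ji}$ with $\langle g_{ij},\bar z_e^{(j)}-\bar z_e^{(i)}\rangle=\|\bar z_e^{(j)}-\bar z_e^{(i)}\|$. Put $\psi_{ij}=z_e^*+g_{ij}$, so that $\|\psi_{ij}\|^2+\|\psi_{ji}\|^2\le4$.

Optimality of $z=z^{(i)}[t]$ gives

$$F_i(z)-F_i(z^*)\le\sum_jc_e\langle a_{ij}-z_e,z_e-z_e^*\rangle.$$

Moreover,

$$\begin{aligned}
4\langle a_{ij}-z_e-g_{ij},z_e-z_e^*\rangle&=\|a_{ij}-\psi_{ij}\|^2-\|2z_e-a_{ij}-\psi_{ji}\|^2\\
&\le\|a_{ij}-\psi_{ij}\|^2-\|b_{ij}-\psi_{ji}\|^2.
\end{aligned}$$

Average with weights $\Delta_i[t]/\tau_i$, use convexity, and sum over $i$. The terms in $g$ produce the mismatch penalty, so

$$\mathrm{Err}[k]\le\sum_i\sum_{j\in\mathcal N_i}\frac{c_e}{4}\Big(\frac{I_{ij}}{\tau_i}-\frac{O_{ji}}{\tau_j}\Big),\tag{5}$$

where $I_{ij}=\sum_{t\le k}\Delta_i\|a_{ij}-\psi_{ij}\|^2$ and $O_{ji}=\sum_{t\le k}\Delta_j\|b_{ji}-\psi_{ij}\|^2$.

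View the numerator $m$ and denominator $\omega$ of $a_{ij}$ as the content and volume of a buffer. The function $\Psi(m,\omega)=\|m-\omega\psi_{ij}\|^2/\omega$, with $\Psi(0,0)=0$, is nonnegative, homogeneous and subadditive. The buffer starts empty and changes in three ways:

- An iteration of $j$, once reflected in a received packet, adds $(\Delta_jb_{ji},\Delta_j)$.
- An increase of $X_{ij}$ adds the same amount of volume and no content.
- An iteration of $i$ removes the proportional part $(\Delta_ia_{ij},\Delta_i)$, which lowers $\Psi$ by exactly $\Delta_i\|a_{ij}-\psi_{ij}\|^2$.

It follows that $I_{ij}\le O_{ji}+X_{ij}\|\psi_{ij}\|^2$. The same description gives $\|a_{ij}\|\le2$, so $I_{ij}\le16\tau_i$. Treating the cases $\tau_i\le\tau_j$ and $\tau_i>\tau_j$ separately, we obtain

$$\frac{I_{ij}}{\tau_i}-\frac{O_{ji}}{\tau_j}\le\frac{X_{ij}\|\psi_{ij}\|^2+16[\tau_j-\tau_i]^+}{\max(\tau_i,\tau_j)}.$$

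Substitution in (5) proves the first inequality. The second follows from $|\tau_i-\tau_j|\le X_e$. □

**Theorem 1.** *If the pattern is known, the clocks in (3) can be chosen so that $\mathrm{Err}[k]\le\Phi_k$ on every instance of OD. If the pattern is closed, no oracle algorithm whose number of calls is bounded independently of $N$ guarantees a smaller error in all dimensions.*

*Proof.* Take $\tau_i=\theta_i$ for an optimal solution $\xi$ of LP1. By (1), $X_e\le\xi_e$ and every clock equals $1$ in period $k$. Apply the first inequality in (4), and then Proposition 1. □

### 3.3. Lag-Driven Adaptive Stepsize

The optimal $\xi$ depends on future drops. A node facing a silent neighbor must decide without this information whether to wait, which slows the clocks, or to proceed, which increases $X_e$. We now give a rule for this decision.

The rule runs on a *control tree* $\mathcal T$ with edge weights $C_f>0$, whose simple paths have at most $h$ edges. The tree has its own pattern $s_{uv}$. Fix $K\ge2$, and let $p=1+\lceil\log K\rceil$ and $d_v=\sum_{f\ni v}C_f$.

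Vertex $v$ holds a clock $\tau_v$ and, for each edge $f=\{v,u\}$, a tolerance $x_{vu}$. All are set to $1$ at the start of period $0$. They define the nonincreasing function

$$G_{vu}(y)=C_f\Big\{\frac{[\tau_v-y]^+}{\tau_v}+\Big(\frac{[\tau_v-y]^+}{x_{vu}}\Big)^p\Big\}.$$

The newest packet from $u$ gives $v$ the value $\hat\tau_u$ and the function $\hat G_{uv}$. Both are zero until a packet arrives. Vertex $v$ computes a *drive*, a *drag* and a *pull*:

$$W_v=2d_v\tau_v^{-1/2},\qquad D_{vu}=G_{vu}(\hat\tau_u),\qquad U_{vu}=\hat G_{uv}(\tau_v).$$

Neighbors that appear to be behind hold $v$ back, and neighbors that are ahead pull it forward. An edge that repeatedly causes drag acquires a larger tolerance.

---

**Algorithm 1:** Lag-driven adaptive stepsize at vertex $v$, in each period.

1. Update $\hat\tau_u$ and $\hat G_{uv}$ from the packets received.
2. Raise $\tau_v$ continuously, keeping $x_{vu}^p-([\tau_v-\hat\tau_u]^+)^p$ constant for every $u$. Stop as soon as $\sum_uD_{vu}=W_v+\sum_uU_{vu}$ or $\tau_v=K^2$.
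3. Send $(\tau_v,x_{vu})$ to each neighbor $u$.

---

Step 2 amounts to solving one monotone scalar equation.

**Proposition 3.** *Algorithm 1 keeps $x_{vu}$ nondecreasing and $\tau_v-\hat\tau_u\le x_{vu}$. Suppose that some nondecreasing clocks $\theta_v$, with $\theta_v[-1]=0$, satisfy (1) on $\mathcal T$ with lengths $\xi_f\ge1/K$. Then, summing over both orientations of every edge,*

$$\sum_{(v,u)}C_f\frac{x_{vu}[k]}{\tau_v[k]}\le40h^2p^2\sum_fC_f\xi_f.\tag{6}$$

*Proof.* Let $W=\sum_vW_v[k]$. After recording some invariants, we bound $W$ using the reference clocks, and then bound the left side of (6) by a multiple of $W$.

*Invariants.* The quantity held constant in Step 2 starts at zero and cannot decrease when a packet arrives. Hence $q=[\tau_v-\hat\tau_u]^+/x_{vu}\le1$. Also $dx_{vu}/d\tau_v=q^{p-1}$, so $1\le x_{vu}\le\tau_v\le K^2$. This proves the first assertion.

The quantity $\Lambda_{vu}=\ln\tau_v+p\ln x_{vu}$ is nondecreasing and satisfies

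$$0\le\Lambda_{vu}\le2(p+1)\ln K\le\tfrac32(p^2-1).$$

For $\hat\tau_u\le y<\tau_v$, put $q_y=(\tau_v-y)/x_{vu}\le q$. While $v$ advances,

$$\frac{dG_{vu}(y)}{d\tau_v}=C_f\Big\{\frac{y}{\tau_v^2}+\frac{p\,q_y^{p-1}(1-q_yq^{p-1})}{x_{vu}}\Big\}.$$

Consequently, for $y\ge\hat\tau_u$ with $y\ne\tau_v$,

$$0\le\frac{dG_{vu}(y)}{d\tau_v}\le-G'_{vu}(y)\le C_f\frac{d\Lambda_{vu}}{d\tau_v}.\tag{7}$$

Moves within a period use only packets from earlier periods, so we may regard them as occurring one at a time. The current $\tau_u$ is at least every estimate of it that $v$ has held. By (7), at all times,

$$U_{uv}\le G_{vu}(\tau_u)\le D_{vu}\le2C_f.\tag{8}$$

For the same reason, an arrival can only raise a pull and lower a drag. The inequality $\sum_uD_{vu}\le W_v+\sum_uU_{vu}$ holds initially, and therefore always.

*Bounding the drive.* At the end of every period,

$$W_v-2d_v/K\le\sum_u(D_{vu}-U_{vu}).\tag{9}$$

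Indeed, either the equality in Step 2 holds, or $\tau_v=K^2$. In the latter case, the left side and all pulls vanish.

For $\beta\in(0,1]$, let $t_v(\beta)\le k$ be the first period in which $\theta_v\ge\beta$. Write $D_{vu}(\beta)$, $U_{vu}(\beta)$ and $\Lambda_{vu}(\beta)$ for the values at the end of that period. Since $W_v$ is nonincreasing, (9) gives

$$W\le\frac4K\sum_fC_f+\sum_{(v,u)}\int_0^1\big(D_{vu}(\beta)-U_{uv}(\beta)\big)\,d\beta.\tag{10}$$

Fix $(v,u)$, write $\xi=\xi_f$, and take $\xi<\beta\le1-\xi$. Let $y$ be the value of $\hat\tau_u$ at $v$ in period $t_v(\beta+\xi)$. By (1), this value was sent in period $t_u(\beta)$ or later, so $y\ge\tau_u[t_u(\beta)]$.

Again by (1), the function $\hat G_{vu}$ used by $u$ in period $t_u(\beta)$ was sent in a period $s$ with $t_v(\beta-\xi)\le s<t_v(\beta+\xi)$. Its value at $y$ is at most $U_{uv}(\beta)$. Integrate (7) at this fixed $y$, from period $s$ to period $t_v(\beta+\xi)$. This yields

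$$D_{vu}(\beta+\xi)-U_{uv}(\beta)\le C_f\big(\Lambda_{vu}(\beta+\xi)-\Lambda_{vu}(\beta-\xi)\big).$$

The integral of the right side over $\xi<\beta\le1-\xi$ is at most $3(p^2-1)C_f\xi$. The remaining values $D_{vu}(\beta)$, with $\beta\le\min(1,2\xi)$, contribute at most $4C_f\xi$. The remaining pulls are nonnegative. Each integral in (10) is thus at most $(3p^2+1)C_f\xi_f$. Since $p\ge2$ and $\xi_f\ge1/K$,

$$W\le8p^2\sum_fC_f\xi_f.\tag{11}$$

*Bounding the drag.* Let $h_{vu}\in[1,h]$ be the largest number of edges in a simple path that begins with $(v,u)$. For distinct neighbors $u,u'$ of $v$, we have $h_{u'v}\ge h_{vu}+1$.

A neighbor cannot exert both drag and pull, since these require $\hat\tau_u<\tau_v$ and $\hat\tau_u>\tau_v$, respectively. Multiply $\sum_uD_{vu}\le W_v+\sum_uU_{vu}$ by the largest $h_{vu}$ with $D_{vu}>0$. This gives, at all times,

$$\sum_uh_{vu}D_{vu}\le hW_v+\sum_u(h_{uv}-1)U_{vu},\tag{12}$$

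which is also trivially true when there is no drag. Summing (12) at the end of period $k$ and using (8), we get

$$\sum_{(v,u)}D_{vu}[k]\le hW.\tag{13}$$

Next, define the averages

$$\bar D_{vu}=\frac1{\tau_v[k]}\int_1^{\tau_v[k]}D_{vu}\,d\tau_v,\qquad\bar U_{vu}=\frac1{\tau_v[k]}\int_1^{\tau_v[k]}U_{vu}\,d\tau_v.$$

The corresponding average of $W_v$ is at most $2W_v[k]$.

The nonnegative quantity $\int_{\tau_u}^\infty G_{vu}(y)\,dy$ starts at zero. By (7) and (8), it grows at rate at most $D_{vu}$ when $v$ advances, and falls at rate at least $U_{uv}$ when $u$ advances. Hence $\tau_u[k]\bar U_{uv}\le\tau_v[k]\bar D_{vu}$. Since $\bar U_{uv}\le2C_f$,

$$\bar U_{uv}\le\bar D_{vu}+2C_f\Big[1-\frac{\tau_u[k]}{\tau_v[k]}\Big]^+\le\bar D_{vu}+2D_{vu}[k].$$

Average (12), sum over $v$, and apply this inequality together with (13). The result is

$$\sum_{(v,u)}\bar D_{vu}\le2hW+2(h-1)hW=2h^2W.\tag{14}$$

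*Bounding the tolerances.* Considering $q\ge1/2$ and $q<1/2$ shows that $q^{p-1}\le2q^p+1/K$. Integrating $dx_{vu}/d\tau_v=q^{p-1}$ therefore gives

$$C_f\frac{x_{vu}[k]}{\tau_v[k]}\le\frac{C_f}{\tau_v[k]}+2\bar D_{vu}+\frac{C_f}{K}.$$

Because $1\le\tau_v\le K^2$, the first and last terms each sum to at most $W/2$. By (14), the total is at most $5h^2W$. Now (11) proves (6). □

For a radial network of diameter $\delta$, we may take $\mathcal T=\mathcal G$ and $C_e=c_e$. Propositions 2 and 3 then give $\mathrm{Err}[k]\le200\delta^2p^2\Phi_k$ for all $k<K$. Each node needs only $K$ and its own $c_e$, and each packet holds one vector and two scalars.

### 3.4. General Networks

We now replace $\delta$ by $O(\log n)$ and allow cycles. A *routed tree* is a tree on $\mathcal V$, not necessarily contained in $\mathcal G$, with a simple path in $\mathcal G$ joining the ends of each tree edge. For a tree edge $f$, let $C_f$ be the sum of $c_e$ over the lines whose ends $f$ separates. Let $L_e$ be the sum of $C_f$ over the tree edges routed through $e$.

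We use the following theorem of [19]. For every metric $d$ on $n$ points, there is a random rooted tree with these points as leaves and with labels $\Gamma$ on its internal vertices. The labels decrease by a factor of at least $2$ from parent to child. The label $\Gamma_{ij}$ of the lowest common ancestor of $i$ and $j$ satisfies $d(i,j)\le\Gamma_{ij}$ and $\mathbb E\,\Gamma_{ij}=O(\log n)\,d(i,j)$.

**Proposition 4.** *There is a distribution on at most $\ell+1$ routed trees, each of depth at most $\log n$, such that $\mathbb E\,L_e=O(\log n)\,c_e$ for every $e$.*

*Proof.* We follow [18]. Given positive line lengths $\xi$, apply the theorem above to their shortest-path metric $d$. Contract each internal vertex with a child having the most leaves. The result is a tree on $\mathcal V$. Its depth is at most $\log n$, since descending an uncontracted edge at least halves the number of leaves. Route its edges along shortest paths.

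An uncontracted edge below a vertex with label $\Gamma$ joins points at distance at most $\Gamma$. The tree path from $i$ to $j$ therefore has total length at most $4\Gamma_{ij}$. Exchanging sums gives

$$\sum_eL_e\xi_e=\sum_fC_f\,d(f)\le4\sum_{e=\{i,j\}}c_e\Gamma_{ij}.$$

Hence some routed tree has $\sum_eL_e\xi_e=O(\log n)\sum_ec_e\xi_e$. There are finitely many routed trees, so this extends to all $\xi\ge0$. The minimax theorem yields the distribution, and Carathéodory's theorem bounds its support. □

The complete algorithm is as follows.

1. Draw one routed tree before execution begins.
2. For each ordered pair $(i,j)$ with $e=\{i,j\}\in\mathcal E$, attach a leaf $\lambda_{ij}$ to vertex $i$, by an edge of weight $c_e$. Node $j$ simulates this leaf, and the edge is routed through $e$.
3. Run Algorithm 1 on the resulting control tree. Nodes on a route forward the newest control packet in each direction.
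4. Run (3) on $\mathcal G$, with node $i$ using the clock of vertex $i$.

The control tree has $h\le2\log n+2$. The leaves make the clocks respond to outages on every line, including those that the routed tree does not use.

**Theorem 2.** *There is an absolute constant $A$ such that, for every network, every $K\ge2$, every pattern, every instance of OD in any dimension, and every $k<K$, the algorithm satisfies*

$$\mathbb E\,\mathrm{Err}[k]\le A\,\log^3n\,\log^2K\;\Phi_k.$$

*The expectation is over the tree, which is drawn independently of the pattern. A weighted average of at most $\ell+1$ parallel runs satisfies the same bound deterministically. Neither version is given any information about the pattern.*

*Proof.* Let $\xi$ solve LP1. Give each control vertex the reference clock of the node that simulates it, and give each control edge the $\xi$-length of its route. Applying (1) along the routes shows that (1) holds on the control tree. Every route contains a line, so $\xi_f\ge1/(k+1)\ge1/K$. Proposition 3 therefore applies, with

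$$\sum_fC_f\xi_f=\sum_e(L_e+2c_e)\xi_e.\tag{15}$$

For $e=\{i,j\}$, let $\mathcal T_e$ be the control-tree path from $\lambda_{ij}$ to $\lambda_{ji}$. It passes through $i$ and $j$. Let $M_e$ be its largest clock in period $k$. Let $S_e$ be the sum of $x_{vu}[k]/\tau_v[k]$ over both orientations of its edges. Its tolerances then total at most $M_eS_e$. By the definition of the weights, $\sum_ec_eS_e$ is the left side of (6).

Take $t\le k$ and $s=s_{ji}[t]$, and let all clocks at time $-1$ be zero. Then

$$\tau_i[t]-\tau_j[s]=\big(\tau_i[t]-\tau_{\lambda_{ij}}[s]\big)+\big(\tau_{\lambda_{ij}}[s]-\tau_j[s]\big).$$

The first difference is at most $x_{i\lambda_{ij}}[k]$. The second is at most the sum of the tolerances along the directed path from $\lambda_{ij}$ to $j$. By symmetry in $i$ and $j$, we get $X_e\le M_eS_e$.

Following the path from the largest clock to $i$ likewise gives $\tau_i[k]\ge M_e(1-S_e)$. If $S_e\le1/2$, these bounds imply

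$$X_e/\max(\tau_i[k],\tau_j[k])\le2S_e.$$

This also holds if $S_e>1/2$, because the left side never exceeds $1$. Combining (4), (6) and (15), we obtain

$$\mathrm{Err}[k]\le400h^2p^2\sum_e(L_e+2c_e)\xi_e.$$

Take expectations and apply Proposition 4. For the deterministic version, run every tree in the support, average the outputs with the corresponding probabilities, and use convexity of the error. □

A single run needs at most one local minimization per node and period. A packet holds one vector in $\mathbb R^N$, a constant number of scalars, and a constant number more for each tree edge routed through that line. When the $c_e$ are comparable, the expected number of these scalars is $O(\log n)$.

On a radial network, Theorems 1 and 2 show that the algorithm is within a polylogarithmic factor of the minimax error for the pattern that actually occurs. On a meshed network, the same conclusion holds when the algorithm runs on the closure. This requires larger packets but no knowledge of the pattern.

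## 4. Illustrative Example

In this section, we show by direct calculation what per-link statistics miss. First, if $t-s_{ji}[t]\le B_e$ in both directions of each line, then $\xi_e=B_e/(k+1)$ is feasible for LP1. Thus

$$\Phi_k\le\frac{1}{k+1}\sum_ec_eB_e.\tag{16}$$

Consider a feeder with buses $0,\dots,\ell$, where $\ell\ge2$ and $c_e=1$, and let $k=\ell B-1$. Each line has one outage of $B-1$ periods. Otherwise, it delivers in one period.

*Staggered outages.* Let line $r$ drop the packets due in periods $(r-1)B+1,\dots,rB-1$. The walk $(0,\dots,\ell)$ is blocked, and together with (16) this gives $\Phi_k=1$.

Here the bound is tight even for scalar dispatch. Take unit gains, $\gamma=1$ and flow limits $\pm1$. Put a fixed injection $P_0=\pm1$ at bus $0$, a costless resource with range $[-1,1]$ at bus $\ell$, and zero injections elsewhere. The error is at least the distance between $P_0$ and the flow estimate at bus $\ell$. That bus cannot know the sign, so the error is at least $1$ for one of the two signs.

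*Simultaneous outages.* Now let all lines drop the packets due in periods $1,\dots,B-1$. A walk is blocked exactly when it has more than $(\ell-1)B$ steps. Hence $\Phi_k=\ell/((\ell-1)B+1)\le2/B$. Each line has the same outage length and number of drops as before, yet the minimax error is smaller by a factor of order $B$.

*A dead spur.* Add to the second pattern a spur with $c_e=1/B$ that never delivers. Giving it length $1$ shows that $\Phi_k\le3/B$. A method that waits for every acknowledgement now stalls, and (16) still certifies nothing below $1$. Theorem 2 gives error $O(\log^3n\log^2K)/B$ without being told which situation it faces.

## 5. Conclusion

We have given a distributed dispatch algorithm whose error, under any unknown pattern of drops and delays, is within $O(\log^3n\log^2K)$ of the maximum flow on the blocked walks. For closed patterns, that flow is the exact high-dimensional minimax error of oracle algorithms that know the pattern.

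We do not know whether the factor can be made constant. The lower bound also lets the instance depend on the pattern and uses general convex costs. It does not rule out smaller errors for special scalar instances, or in expectation under random drops that are independent of the instance.
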